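# The optimal order of convergence for convex constrained minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constrained optimization; Order of convergence; Lower bounds

**Abstract.** We ask how fast a method that uses exact function values can converge to a minimizer of a smooth function over a closed convex set with nonempty interior in $\mathbb R^n$. For minimizers at which the Hessian is positive definite and locally Lipschitz, we prove that the best R-order per function value is $1+(2+o(1))\,n^{-2}\log n$ as $n\to\infty$. A safeguarded interpolation algorithm that evaluates only feasible points attains an order of this form. The main contribution is the converse. No method, deterministic or randomized, does better, and this holds for almost every function drawn from one fixed distribution of strongly convex analytic functions. For methods that also receive gradients, the best order per call is $1+(1+o(1))\,n^{-1}\log n$. On a polyhedron, under strict complementarity, both formulas hold with $n$ replaced by the dimension of the optimal face.

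## 1. Introduction

This paper is about the local speed of methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a known closed convex set with nonempty interior and $f:\mathbb R^n\to\mathbb R$ is smooth. Values of $f$ are exact but expensive, and they are the only cost that we count.

Interpolation-based methods for such problems go back to Winfield [20] and were developed in [8,16], among many other works. Conejo, Karas, Pedroso, Ribeiro and Sachine [7] gave a trust-region framework for (1) whose accumulation points are stationary whenever the model gradients are sufficiently accurate. Worst-case evaluation bounds followed in [11] and, for unconstrained problems, in [5]. These analyses allow almost any bounded model Hessian, including zero. They therefore leave open what curvature information is worth near a solution, and how many function values should be spent on it.

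To pose this question for all methods at once, we use the following definitions. A *value method* chooses points $y^1,y^2,\ldots\in\mathbb R^n$, receives $f(y^t)$ at its $t$th call, and then proposes an estimate $\hat x^t$ of a solution $x^*$. Both $y^{t+1}$ and $\hat x^t$ may be arbitrary Borel functions of the first $t$ answers and of a random seed. A *gradient method* also receives $\nabla f(y^t)$. A method has *order at least* $\rho>1$ on $f$ if, for some $c>0$,

$$\|\hat x^t-x^*\|\le\exp(-c\rho^t)\quad\text{for all large }t. \tag{2}$$

In the long run it then doubles the number of correct digits within $\log2/\log\rho$ calls.

In one variable such questions have a classical theory. Brent, Winograd and Wolfe [3] showed that root-finding cannot have order above two per evaluation. Minimization by polynomial interpolation has orders that approach the golden ratio [18].

In several variables, fast methods are known. Shamanskii [17] reused one Jacobian for several Newton steps, and Brent [1,2] optimized the efficiency of such schemes. Doikov and Grapiglia [9] used the same idea in derivative-free minimization. The secant method, with points in general position, has order at least the root of $\rho^{n+1}=\rho^n+1$ [14]. The optimality results that we know, such as [12,21], concern iterations with a prescribed structure or prescribed information. Recent lower bounds for derivative-free convex optimization [10,13] allow arbitrary methods, but their hard functions depend on the target accuracy, so they do not limit the order on a fixed function. We know of no earlier result that determines how the best order, over all methods, depends on the dimension.

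We determine this dependence asymptotically. Let $\rho_{\rm val}$ and $\rho_{\rm grad}$ be the suprema of the orders that value methods and gradient methods can guarantee on all strongly convex functions with Lipschitz gradient and Hessian. Theorem 4.6 states that

$$\log\rho_{\rm val}=\frac{2\log n+O(\log\log n)}{n^2},\qquad \log\rho_{\rm grad}=\frac{\log n+O(\log\log n)}{n}.$$

Thus, for large $n$, doubling the number of correct digits costs about $n^2/(2\log_2n)$ function values, or about $n/\log_2n$ gradients. In this regime a gradient is worth about $n/2$ function values, half of its finite-difference price. The order of the secant method is asymptotically the best possible. If $\Omega$ is a polyhedron and strict complementarity holds, the dimension of the optimal face takes the place of $n$.

The algorithm that attains these orders combines known ingredients: a gradient safeguard in the spirit of [7], the Hessian reuse of [2,17], and face identification [4]. The new part is the proof that no method is faster. That proof allows infeasible evaluations, unlimited memory and randomization, and it holds even for analytic functions.

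Section 2 describes the algorithm, and Section 3 proves its global and local convergence. Section 4 proves the barrier and the main theorem. Section 5 concludes. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega$ for the normal cone. Logarithms are natural unless a base is shown.

## 2. The algorithm

Each iteration has a safeguard step, which gives global convergence, and a search step, which gives speed. The search takes place in a set $F\subset\Omega$. In the *general mode*, $F=\Omega$. In the *polyhedral mode*, available when $\Omega$ is a polyhedron, $F$ is a face selected by the algorithm. We denote by $\nabla_Ff$ and $\nabla_F^2f$ the derivatives of $f$ within the affine hull of $F$.

For each set $F$ that can occur, including $\Omega$, put $q=\dim F$ and fix a $q$-dimensional simplex $\Sigma_F\subset F$. For $x\in F$ and $0<h\le1$, the simplex

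$$x+\frac{h}{1+\|x\|}(\Sigma_F-x)$$

lies in $F$. Let $g_F(x,h)$ be the gradient of the affine function that interpolates $f$ at its $q+1$ vertices. Let $G_F(x,h)$ be the Hessian of the quadratic that interpolates $f$ at its $(q+1)(q+2)/2$ vertices and edge midpoints. We also set

$$\nu_q=\left\lceil\frac{q+1}{\log(q+2)}\right\rceil,\qquad R_q=\left\lceil\frac{n+3}{q+1}\right\rceil .$$

Given $y\in F$, $h$ and a matrix $G$, the search solves the subproblem

$$\text{minimize } g_F(y,h)^Td+\tfrac12d^TGd\quad\text{subject to } y+d\in F,\ \ \|d\|\le1. \tag{3}$$

If $G$ is not positive definite on the direction space of $F$, we take $d=0$ instead.

**Algorithm 1.**

> **Data:** $x^0\in\Omega$, $\eta\in(0,1)$, $\alpha_0=1$, $h_0=1/2$.
>
> **For** $k=0,1,2,\ldots$
>
> 1. *Safeguard.* Compute $g^k=g_\Omega(x^k,h_k)$, $z^k=P_\Omega(x^k-g^k)$ and $\pi_k=\|z^k-x^k\|$. Set $d^k=\alpha_k(z^k-x^k)$ and $\Delta_k=\alpha_k\pi_k$. If $\Delta_k\ge h_k$ and
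> $$\gamma_k:=\frac{f(x^k)-f(x^k+d^k)}{-(g^k)^Td^k}<\eta,$$
> set $\alpha_{k+1}=\alpha_k/2$. Otherwise set $\alpha_{k+1}=\alpha_k$.
>
> 2. *Search.* Let $F=\Omega$ in the general mode. In the polyhedral mode, let $F$ be the smallest face that contains $z^k$. Set $q=\dim F$, $y=z^k$ and $h=h_k$. Perform the following *cycle* $R_q$ times.
>    - Replace $h$ by $h^{\nu_q+1}$ and compute $G=G_F(y,h)$.
>    - Repeat $\nu_q$ times: solve (3) and replace $y$ by $y+d$.
>
> 3. *Update.* Let $x^{k+1}$ be a point of least value among $x^k$, $x^k+d^k$ and $y$. Set $h_{k+1}=h$.

All evaluations are feasible. An iteration uses at most $n+3\le R_q(q+1)$ values outside its cycles. It therefore uses at most $R_qM_q$ values in total, where

$$M_q=(q+1)\left(\tfrac q2+\nu_q+2\right). \tag{4}$$

There is also a *gradient version*. It takes $g_F=\nabla_Ff$, and it takes for $G_F$ the symmetric part of the Jacobian of the affine interpolant of $\nabla_Ff$ at the $q+1$ vertices. Since $R_q\ge2$, an iteration then uses at most $R_qM_q$ calls with

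$$M_q=q+\nu_q+2. \tag{5}$$

In both versions, $\hat x^t$ is the latest iterate $x^k$ available after $t$ calls. The sampling radius $h_k$ decreases doubly exponentially, as the error will, so the results concern exact arithmetic.

## 3. Convergence

Global convergence uses the first two of the following hypotheses. The other two are needed only for the local result.

**H1.** The gradient of $f$ is $L$-Lipschitz on $\Omega$.

**H2.** The function $f$ is bounded below on $\Omega$.

**H3.** The sequence $(x^k)$ has an accumulation point $x^*$ near which $\nabla^2f$ exists and is Lipschitz, and $\nabla^2f(x^*)$ is positive definite.

**H4.** In the polyhedral mode, $-\nabla f(x^*)$ belongs to the relative interior of $N_\Omega(x^*)$.

The sampling simplices are scaled copies of finitely many fixed simplices, and they lie within $O(h)$ of $x$. The standard interpolation bounds [6,8] therefore give constants $c_1,c_2$ such that

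$$\|g_F(x,h)-\nabla_Ff(x)\|\le c_1h,\qquad \|G_F(x,h)-\nabla_F^2f(x)\|\le c_2h. \tag{6}$$

The first bound holds for all $x\in F$ under H1. The second holds under H3 for $x\in F$ near $x^*$ and small $h$. Both also hold in the gradient version.

The first lemma shows that the search step does not harm global convergence.

**Lemma 3.1.** *Under H1 and H2, $\|P_\Omega(x^k-\nabla f(x^k))-x^k\|\to0$. In particular, every accumulation point of $(x^k)$ is stationary.*

**Proof.** The variational inequality for the projection gives $-(g^k)^Td^k\ge\alpha_k\pi_k^2$. If $\Delta_k\ge h_k$, then H1 and (6) give

$$|\gamma_k-1|\le\frac{(c_1+L/2)\Delta_k^2}{\alpha_k\pi_k^2}=(c_1+L/2)\alpha_k .$$

Hence $\alpha_k$ is halved only finitely often, and eventually it equals some $\alpha>0$. From then on, either $\pi_k<h_k/\alpha$ or $f(x^k)-f(x^{k+1})\ge\eta\alpha\pi_k^2$. The values $f(x^k)$ are nonincreasing and bounded below, and $h_k\to0$. Thus $\pi_k\to0$. The quantity in the statement is at most $\pi_k+c_1h_k$. □

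Under H1–H3, the point $x^*$ is stationary and has a positive definite Hessian. So there is $\lambda>0$ such that

$$f(x)-f(x^*)\ge\lambda\|x-x^*\|^2\quad\text{for all }x\in\Omega\text{ near }x^*. \tag{7}$$

In the rest of this section, $K$ denotes constants that do not depend on the iteration. The next lemma measures the progress of one cycle.

**Lemma 3.2.** *Assume H1–H3 and $x^*\in F$, and put $\nu=\nu_q$. If $u>0$ is small enough and a cycle starts with $\max\{\|y-x^*\|,h\}\le u$, then it ends with*

$$\max\left\{\|y-x^*\|,\ h,\ \sqrt{f(y)-f(x^*)}\right\}\le Ku^{\nu+1}.$$

**Proof.** The case $q=0$ is trivial. Otherwise, the cycle uses a sampling radius $h\le u^{\nu+1}$. By (6), it uses a matrix with $\|G-\nabla_F^2f(x^*)\|\le Ku$, so $G$ is uniformly positive definite.

Suppose that after $j<\nu$ steps we have $\|y-x^*\|\le Ku^{j+1}$, as we do for $j=0$. The model in (3) has gradient $\nabla_Ff(x^*)+e$ at $x^*$, where

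$$e=g_F(y,h)+G(x^*-y)-\nabla_Ff(x^*),\qquad \|e\|\le c_1h+Ku\|y-x^*\|\le Ku^{j+2}.$$

Let $y^+$ be the next point and $s=y^+-x^*$. The step $x^*-y$ is feasible in (3), so

$$\nabla f(x^*)^Ts+e^Ts+\tfrac12s^TGs\le0.$$

The first term is nonnegative by stationarity. It follows that $\|s\|\le K\|e\|$ and $\nabla f(x^*)^Ts\le K\|e\|^2$. By H1, also $f(y^+)-f(x^*)\le K\|e\|^2$. Induction on $j$ finishes the proof. □

These two lemmas give the order of the algorithm.

**Theorem 3.3.** *Assume H1–H4. Let $q=n$ in the general mode, and let $q$ be the dimension of the smallest face containing $x^*$ in the polyhedral mode. Then $x^k\to x^*$, and Algorithm 1 has order at least*

$$(\nu_q+1)^{1/M_q},$$

*where $M_q$ is given by (4), or by (5) in the gradient version.*

**Proof.** Let $u_k=\max\{\|x^k-x^*\|,h_k\}$. By H3, $u_k$ takes arbitrarily small values. By (6), the point $x^k-g^k$ is within $Ku_k$ of $x^*-\nabla f(x^*)$, whose projection is $x^*$. Hence $\|z^k-x^*\|\le Ku_k$.

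In the polyhedral mode, let $F^*$ be the smallest face containing $x^*$. The set $\operatorname{ri}F^*+\operatorname{ri}N_\Omega(x^*)$ is open and projects onto $\operatorname{ri}F^*$; see [4]. By H4 it contains $x^*-\nabla f(x^*)$. So the algorithm selects $F=F^*$ whenever $u_k$ is small.

Put $\Theta=(\nu_q+1)^{R_q}$. For small $u_k$, applying Lemma 3.2 to each cycle shows that the search ends with $f(y)-f(x^*)\le Ku_k^{2\Theta}$ and $h\le Ku_k^\Theta$. All three candidates for $x^{k+1}$ are within $Ku_k$ of $x^*$, and $f(x^{k+1})\le f(y)$. Now (7) gives $u_{k+1}\le Ku_k^\Theta$.

Starting from an index at which $u_k$ is small, we obtain $u_k\le\exp(-c\Theta^k)$ for some $c>0$ and all large $k$. These iterations use at most $R_qM_q$ calls each, which proves (2). □

## 4. A barrier for all methods

Until Theorem 4.6 we work without constraints. We fix an integer $r$ with $5\le r\le n/2$ and set

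$$A=2nr^4,\qquad B=13A.$$

The idea is to draw $f$ at random and to follow the conditional covariance of its gradient, evaluated at the minimizer. One scalar measurement lowers this matrix by a term of rank at most one. We will show that the Hessian entries that are still unknown tie its eigenvalues together. As long as many entries are unknown, the eigenvalues cannot all become very small in a few measurements.

We begin with this last assertion, which is a statement about matrices.

**Lemma 4.1.** *There is $\kappa_0=\kappa_0(n,r)>1$ with the following property. Let $\kappa\ge\kappa_0$, $\sigma>0$ and $1\le m\le n^2$. Let $S_0\succeq S_1\succeq\dots\succeq S_m\succ0$ be symmetric $n\times n$ matrices with $S_0\succ\sigma I$ and $\operatorname{rank}(S_i-S_{i+1})\le1$. Suppose that a linear space $\mathcal E$ of symmetric matrices has dimension greater than $2n^2/r$ and satisfies*

$$ES_iE\preceq\kappa^2\|E\|^2S_i\qquad(E\in\mathcal E,\ 0\le i\le m). \tag{8}$$

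*Then $\|S_m\|>\sigma\kappa^{-4A}$.*

**Proof.** Suppose that $\|S_m\|\le\sigma\kappa^{-4A}$, and put $\ell=n/r^2$.

*An interval with few eigenvalues.* For $1\le j\le A$, let $n_j(i)$ count the eigenvalues of $S_i$ in $(\sigma\kappa^{-4j},\sigma\kappa^{-4j+4}]$. By interlacing, the number of eigenvalues below a fixed threshold grows by zero or one at each step. Hence $|n_j(i+1)-n_j(i)|\le1$. Also $n_j(0)=0$.

If $n_j$ ever exceeds $\ell$, it takes each of the values $1,\dots,\lfloor\ell\rfloor+1$, so $\sum_in_j(i)>\ell^2/2$. On the other hand, $\sum_{i,j}n_j(i)\le mn\le n^3$. So this happens for fewer than $2n^3/\ell^2=A$ indices $j$. Fix $j$ such that $n_j(i)\le\ell$ for every $i$.

Let $U_i$ be spanned by the eigenvectors of $S_i$ with eigenvalues above this interval, and $L_i$ by those with eigenvalues below it. Then $\dim U_i+\dim L_i\ge n-\ell$. Moreover, $\dim L_i$ increases from $0$ to $n$ in steps of at most one.

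Take a unit vector $v\in L_i$, an index $i'\ge i$ and $E\in\mathcal E$. The inequality $v^TS_{i'}v\le v^TS_iv$ and condition (8) give, respectively,

$$\|P_{U_{i'}}v\|\le\kappa^{-2},\qquad\|P_{U_i}Ev\|\le\kappa^{-1}\|E\|.$$

*Passing to the limit.* If the lemma were false, such configurations would exist for a sequence $\kappa\to\infty$. Along a subsequence, $m$ and all dimensions are constant and all the subspaces, including $\mathcal E$, converge. The limits have the same dimensions and satisfy

$$L_i\perp U_{i'}\quad(i\le i'),\qquad EL_i\perp U_i\quad(E\in\mathcal E). \tag{9}$$

*Counting dimensions.* Choose $i_1<\dots<i_r$ with $\dim L_{i_l}=\lceil ln/r\rceil$. Put $N_0=\{0\}$ and $N_l=L_{i_1}+\dots+L_{i_l}$. These spaces are nested, and $N_r=\mathbb R^n$. By (9), $L_{i_l}\subset N_l\subset U_{i_l}^\perp$. Therefore

$$\lceil ln/r\rceil\le\dim N_l\le\lceil ln/r\rceil+\ell .$$

For $E\in\mathcal E$, the bilinear form of $E$ on $N_l^\perp\times N_l$ vanishes on $U_{i_l}\times L_{i_l}$. The codimensions of these two subspaces in $N_l^\perp$ and $N_l$ add up to at most $\ell$. So the condition $EN_l\subset N_l$ imposes at most $\ell n$ linear equations on $\mathcal E$.

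A symmetric matrix that preserves every $N_l$ is block diagonal, with blocks of size at most $n/r+\ell+1$. Consequently

$$\dim\mathcal E\le(r-1)\ell n+\frac n2\left(\frac nr+\ell+2\right)\le\frac{3n^2}{2r}+n\le\frac{2n^2}{r},$$

which is a contradiction. □

We now introduce the random objective. Let $w(x)=\frac12(\sin x_1,\dots,\sin x_n)$ and $\mathcal H=\ell^2(\mathbb N_0^n)$. Put $\phi(x)=(w(x)^\alpha)_\alpha\in\mathcal H$. We identify $u\in\mathcal H$ with the function

$$u(x)=\langle u,\phi(x)\rangle=\sum_\alpha u_\alpha w(x)^\alpha .$$

Each derivative of $\phi$ is bounded on $\mathbb R^n$. Multiplication by a coordinate $w_j$ is an isometry of $\mathcal H$ into itself.

With independent standard normal variables $\zeta_\alpha$, define

$$Z(x)=\sum_\alpha\zeta_\alpha w(x)^\alpha,\qquad f(x)=\tfrac12\|x\|^2+Z(x). \tag{10}$$

Almost surely, $f$ is real analytic. Write $|Z|_s=\max_{1\le j\le s}\sup_x\|D^jZ(x)\|$. Since $|w^\alpha|_s=O((1+|\alpha|)^s2^{-|\alpha|})$, every $|Z|_s$ has finite expectation. It is also arbitrarily small with positive probability, as one sees by treating finitely many coefficients and the remaining tail separately.

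In particular, the event

$$\mathcal A=\{|Z|_2\le1/4\}$$

has positive probability. On $\mathcal A$ we have $\frac34I\preceq\nabla^2f\preceq\frac54I$, and the minimizer satisfies $\|x^*\|\le1/4$. We write $H=\nabla^2f(x^*)$.

Fix a method and its seed. If it stops or is undefined, we continue it arbitrarily. A call consists of $\omega$ scalar measurements of $Z$, where $\omega=1$ for a value method and $\omega=n+1$ for a gradient method.

Let $\mathcal F_i$ be generated by the first $i$ measurements. Let $V_i\subset\mathcal H$ consist of the functions on which these $i$ linear functionals vanish, and let $\Pi_i$ be the orthogonal projection onto $V_i$. On $\mathcal A$, define

$$\beta_i=\|\Pi_i\phi(x^*)\|,\qquad C_i=\big(\langle\Pi_i\partial_j\phi(x^*),\Pi_i\partial_l\phi(x^*)\rangle\big)_{j,l=1}^n .$$

Then $\beta_0\ge1$, and $C_i-C_{i+1}$ is positive semidefinite of rank at most one.

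We use a standard fact about adaptive Gaussian measurements [19], which follows by conditioning on one measurement at a time. We have $Z=\bar Z+W$, where $\bar Z$ is $\mathcal F_i$-measurable and, given $\mathcal F_i$, $W$ is a centered Gaussian field with covariance $\langle\Pi_i\phi(x),\Pi_i\phi(x')\rangle$.

The next lemma says that a smooth map chosen from the data cannot be much smaller at $x^*$ than its variation over the remaining uncertainty in $x^*$. The proof combines the Gaussian rotation of Maurey and Pisier [15] with piecewise polynomial approximation in the manner of Yomdin [22].

**Lemma 4.2.** *Fix an integer $a\ge1$ and constants $K_1,K_2,\ldots$ There are $\theta,b_1>0$, depending only on these and on $n$, with the following property. Let $p$ be an $\mathcal F_i$-measurable smooth map from $\mathbb R^n$ to a separable Hilbert space, with $\sup_x\|D^sp(x)\|\le K_s$ for all $s\ge1$. For $0<b\le b_1$, the probability that $\mathcal A$ occurs and the inequality*

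$$\|Dp(x^*)H^{-1}C_i^{1/2}\|\le2b^{-1}\max\{\|p(x^*)\|,b^a\} \tag{11}$$

*fails is at most $b^\theta$.*

**Proof.** Given $\mathcal F_i$, let $W'$ be an independent copy of $W$, and set

$$Z_\tau=\bar Z+W\cos\tau+W'\sin\tau .$$

The conditional law of $(Z_\tau,\partial_\tau Z_\tau)$ does not depend on $\tau$.

Where $|Z_\tau|_2\le1/2$, let $x(\tau)$ minimize $\frac12\|x\|^2+Z_\tau(x)$, and put $\psi(\tau)=p(x(\tau))$. Call $\tau$ *bad* if $|Z_\tau|_2\le1/4$ and

$$\|\psi'(\tau)\|>b^{-1}\max\{\|\psi(\tau)\|,b^a\}.$$

Implicit differentiation gives

$$\psi'(0)=-Dp(x^*)H^{-1}\nabla W'(x^*).$$

Given $Z$, the vector $\nabla W'(x^*)$ is centered Gaussian with covariance $C_i$. For any operator $\Lambda$ on $\mathbb R^n$ and a standard Gaussian vector $\chi$, we have $\|\Lambda\chi\|\ge\|\Lambda\|/2$ with probability at least $1/2$. So the probability in the statement is at most twice the probability that $0$ is bad. By invariance in $\tau$, the latter equals the expected Lebesgue measure of the set of bad $\tau\in[0,1]$. We now bound this measure.

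Put $s=2a+5$ and $X=1+|\bar Z|_{s+1}+|W|_{s+1}+|W'|_{s+1}$. The fields $\bar Z$, $W$ and $W'$ are fixed linear combinations of $Z_0$, $Z_{\pi/2}$ and $Z_\pi$, each of which has the law of $Z$. Hence $\mathbb EX$ is bounded independently of $i$ and of the method.

Differentiate the identity $x(\tau)+\nabla Z_\tau(x(\tau))=0$ repeatedly. The Hessian that has to be inverted is at least $I/2$. We obtain $\|\psi^{(s)}\|\le KX^e$ wherever $|Z_\tau|_2\le1/2$. Here $K$ and $e\ge4$ depend only on the data of the lemma. By Markov's inequality, $X\le b^{-1/e}$ outside an event of probability $O(b^{1/e})$. Assume this bound, and let $b$ be small.

Divide $[0,1]$ into at most $2b^{-1/2}$ intervals of length at most $b^{1/2}$. On an interval that contains a bad point,

$$|Z_\tau|_2\le\tfrac14+Xb^{1/2}\le\tfrac12 .$$

On such an interval, a Taylor polynomial $P$ of $\psi$ of degree less than $s$ satisfies

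$$\|\psi-P\|,\ \|\psi'-P'\|\le Kb^{-1}b^{(s-1)/2}\le b^a.$$

At a bad point we therefore have $\|P'\|\ge\|\psi'\|/2$ and $\|P\|<2b\|\psi'\|$. Thus $\|P\|<4b\|P'\|$.

The coefficients of $P$ span a space of dimension at most $s$. In an orthonormal basis of this space, some coordinate $P_j$ satisfies $|P_j|<4b|P_j'|$ at the bad point. Since $P_j'/P_j=\sum_z(\tau-z)^{-1}$, where $z$ runs over the complex roots of $P_j$, the point is within $4sb$ of a root.

So the bad points have measure at most $8s^3b$ in each interval, and at most $16s^3b^{1/2}$ in total. The probability in the statement is $O(b^{1/e})$, and we may take $\theta=1/(2e)$. □

To obtain condition (8), we apply Lemma 4.2 to an exterior product. For $0<\mu\le1$, let

$$p_{i,\mu}(x)=\bigwedge_{j=1}^n\big(\Pi_i\partial_j\phi(x),\,\mu e_j\big)\in\bigwedge\nolimits^n(\mathcal H\oplus\mathbb R^n).$$

Here $e_j$ are the coordinate vectors, and the inner product of two exterior products is the determinant of the matrix of pairwise inner products. The derivatives of $p_{i,\mu}$ are bounded independently of $i$, of $\mu$ and of the method.

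**Lemma 4.3.** *On $\mathcal A$, let $S=C_i+\mu^2I$ and $p=p_{i,\mu}$. Then $\|p(x^*)\|\ge\mu^n$. If $u\in V_i$ and $\nabla u(x^*)=0$, then for every $v\in\mathbb R^n$,*

$$\|S^{-1/2}\nabla^2u(x^*)v\|\le\|u\|\,\frac{\|Dp(x^*)v\|}{\|p(x^*)\|}.$$

**Proof.** The factors of $p(x^*)$ have Gram matrix $S$, so $\|p(x^*)\|^2=\det S\ge\mu^{2n}$.

Take linear combinations of the factors of $p(x)$ with the constant matrix $S^{-1/2}$, and call them $a_1(x),\dots,a_n(x)$. They are orthonormal at $x^*$, and their exterior product is $p(x)/\|p(x^*)\|$.

Assume $\|u\|=1$. Since $\nabla u(x^*)=0$, the vector $(u,0)$ is orthogonal to every $a_j(x^*)$. Let $b_j$ be the exterior product of $a_1(x^*),\dots,a_n(x^*)$ with the $j$th factor replaced by $(u,0)$. The vectors $b_1,\dots,b_n$ are orthonormal. By the product rule,

$$\frac{\langle Dp(x^*)v,b_j\rangle}{\|p(x^*)\|}=\langle Da_j(x^*)v,(u,0)\rangle=\big(S^{-1/2}\nabla^2u(x^*)v\big)_j .$$

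Bessel's inequality gives the result. □

We divide the calls into rounds of length

$$T=\begin{cases}\left\lfloor\left(\frac12-\frac2r\right)n^2\right\rfloor&\text{for a value method},\\[4pt] \left\lfloor\left(1-\frac2{\sqrt r}\right)n\right\rfloor&\text{for a gradient method}.\end{cases} \tag{12}$$

In both cases $T\ge1$, and a round has $m=\omega T\le n^2$ measurements. The next lemma shows that a round multiplies the number of correct digits by at most $B$.

**Lemma 4.4.** *There are $\theta,b_2>0$, depending only on $n$ and $r$, such that the following holds for all $t_0\ge0$ and $0<b\le b_2$. Outside an event of probability at most $3(m+1)b^\theta$, if $\mathcal A$ occurs and $\beta_{\omega t_0}\ge b$, then*

$$\beta_{\omega(t_0+T)}\ge b^B\qquad\text{and}\qquad\|\hat x^t-x^*\|\ge b^B\quad(t_0\le t\le t_0+T).$$

**Proof.** Put $i_0=\omega t_0$, $\mu=b^B$ and $a=nB$. For $i_0\le i\le i_0+m$, apply Lemma 4.2 to the maps $p_{i,\mu}$ and $\Pi_i\phi$. When $i=\omega t$, apply it also to $x\mapsto x-\hat x^t$. Outside an event of the stated probability, (11) holds for all these maps. The rest of the argument is deterministic. Below, $K$ depends only on $n$, and $b$ is small.

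*Functions that the method has not seen.* The function $\chi=\Pi_{i_0}\phi(x^*)/\beta_{i_0}$ belongs to $V_{i_0}$ and satisfies $\|\chi\|=1$ and $\chi(x^*)=\beta_{i_0}\ge b$. Put

$$\xi(x)=Dw(x^*)^{-1}\big(w(x)-w(x^*)\big),$$

so that $\xi(x^*)=0$ and $D\xi(x^*)=I$. Since $\|x^*\|\le1/4$, multiplication by a coordinate of $\xi$ has norm at most $K$ on $\mathcal H$. This multiplication preserves $V_{i_0}$, because that space is defined by the vanishing of values, or of values together with gradients, at the first $t_0$ points.

For a unit vector $v$, the function $\chi\,v^T\xi\in V_{i_0}$ has norm at most $K$ and gradient $\beta_{i_0}v$ at $x^*$. Since $v^TC_{i_0}v$ is the maximum of $(v^T\nabla u(x^*))^2$ over the unit ball of $V_{i_0}$, we get

$$C_{i_0}\succeq K^{-2}b^2I. \tag{13}$$

For a symmetric matrix $E$, set $u_E=\chi\,\xi^TE\xi/(2\beta_{i_0})$. This function belongs to $V_{i_0}$, depends linearly on $E$, and satisfies

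$$\nabla u_E(x^*)=0,\qquad\nabla^2u_E(x^*)=E,\qquad\|u_E\|\le Kb^{-1}\|E\|.$$

Let $\mathcal E=\{E:u_E\in V_{i_0+m}\}$. For a value method,

$$\dim\mathcal E\ge n(n+1)/2-T>2n^2/r.$$

For a gradient method, $\mathcal E$ contains every $E$ with $E\xi(y^t)=0$ for $t_0<t\le t_0+T$. Hence

$$\dim\mathcal E\ge(n-T)(n-T+1)/2>2n^2/r.$$

*Applying Lemma 4.1.* Let $S_i=C_i+\mu^2I$ and $E\in\mathcal E$. For $i_0\le i\le i_0+m$ we have $u_E\in V_i$ and $\|p_{i,\mu}(x^*)\|\ge b^a$. Lemma 4.3 and (11) then give

$$\|S_i^{-1/2}EH^{-1}C_i^{1/2}\|\le2b^{-1}\|u_E\|\le Kb^{-2}\|E\|.$$

Equivalently, $EH^{-1}C_iH^{-1}E\preceq K^2b^{-4}\|E\|^2S_i$. We also have $\mu^2EH^{-2}E\preceq2\|E\|^2S_i$.

For a matrix $Y$, write $\tilde Y=H^{-1/2}YH^{-1/2}$. Adding the last two inequalities and multiplying on both sides by $H^{-1/2}$, we obtain for small $b$

$$\tilde E\tilde S_i\tilde E\preceq b^{-6}\|\tilde E\|^2\tilde S_i .$$

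By (13), $\tilde S_{i_0}\succ b^3I$. Lemma 4.1 with $\kappa=b^{-3}$ and $\sigma=b^3$ gives $\|\tilde S_{i_0+m}\|>b^{12A+3}$. Since $\mu^2=b^{26A}$ and the matrices $C_i$ decrease,

$$\|\tilde C_i\|\ge b^{12A+4}\qquad(i_0\le i\le i_0+m). \tag{14}$$

*Conclusion.* For $p=\Pi_i\phi$, the left side of (11) equals $\|C_i^{1/2}H^{-1}C_i^{1/2}\|=\|\tilde C_i\|$. Thus

$$\max\{\beta_i,b^a\}\ge\tfrac12b^{12A+5}\ge b^B.$$

For $p(x)=x-\hat x^t$, the left side is $\|H^{-1}C_i^{1/2}\|\ge\frac12\|\tilde C_i\|^{1/2}$. Thus

$$\max\{\|\hat x^t-x^*\|,b^a\}\ge\tfrac14b^{6A+3}\ge b^B.$$

Since $b^a<b^B$, both claims follow. □

Iterating this lemma gives a lower bound on the error after every call.

**Theorem 4.5.** *Let $5\le r\le n/2$, let $T$ be given by (12), and put $\bar\rho=(26nr^4)^{1/T}$. Draw $f$ from (10), conditioned on $\mathcal A$. For every value method or gradient method, possibly randomized, there is almost surely a finite $K$ such that*

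$$\|\hat x^t-x^*\|\ge\exp(-K\bar\rho^{\,t})\qquad\text{for all }t\ge0.$$

**Proof.** Fix the seed and $0<b\le\min\{b_2,1/2\}$. For each $l\ge0$, apply Lemma 4.4 with $t_0=lT$ and with $b^{B^l}$ in place of $b$. The exceptional events have total probability at most

$$3(m+1)\sum_{l\ge0}b^{\theta B^l},$$

which tends to zero with $b$. On the rest of $\mathcal A$, induction from $\beta_0\ge1$ gives $\beta_{\omega lT}\ge b^{B^l}$ for all $l$. It also gives

$$\|\hat x^t-x^*\|\ge b^{B^{l+1}}\qquad(lT\le t\le(l+1)T).$$

This is the assertion with $K=B\log(1/b)$. Let $b\to0$, and integrate over the seed. □

The distribution does not depend on the method. Moreover, each event $\{|Z|_s\le\varepsilon\}$ has positive probability. The barrier therefore persists when $f$ is arbitrarily close to a known quadratic and $x^*$ is arbitrarily close to a known starting point.

We can now return to problem (1) and state the main result.

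**Theorem 4.6.** *Let $\Omega\subset\mathbb R^n$ be closed and convex with nonempty interior. Consider either of the following classes.*

*(i) All strongly convex functions with Lipschitz gradient and Hessian. In this case put $q=n$.*

*(ii) When $\Omega$ is a polyhedron and $F$ is a face of dimension $q$, the functions in (i) whose minimizer on $\Omega$ satisfies $x^*\in\operatorname{ri}F$ and $-\nabla f(x^*)\in\operatorname{ri}N_\Omega(x^*)$.*

*Let $\rho_{\rm val}$ be the supremum of the numbers $\rho$ for which some value method has order at least $\rho$, almost surely, on every function in the class. Define $\rho_{\rm grad}$ in the same way for gradient methods. Then, as $q\to\infty$,*

$$\log\rho_{\rm val}=\frac{2\log q+O(\log\log q)}{q^2},\qquad\log\rho_{\rm grad}=\frac{\log q+O(\log\log q)}{q},$$

*with absolute implied constants. The same formulas hold if the class is restricted to analytic functions, or if only deterministic methods with feasible evaluations are allowed.*

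**Proof.** For a function in either class, the iterates of Algorithm 1 are bounded. By Lemma 3.1 they accumulate at the minimizer. Theorem 3.3 then applies, in the general mode for (i) and in the polyhedral mode for (ii).

We have $\log(\nu_q+1)=\log q-\log\log q+O(1)$. The number $M_q$ equals $\frac12q^2(1+O(1/\log q))$ in (4) and $q(1+O(1/\log q))$ in (5). This proves the lower estimates for both suprema.

For the upper estimates, take $F=\Omega$ in case (i). Let $\mathcal T$ be the direction space of $F$, identified with $\mathbb R^q$. Choose $\bar x\in\operatorname{ri}F$ and $\delta>0$ such that $\bar x+\delta v\in\operatorname{ri}F$ whenever $v\in\mathcal T$ and $\|v\|\le1$. Choose $c\in\operatorname{ri}N_\Omega(\bar x)$, so that $c\in\mathcal T^\perp$.

Let $f_0$ be the random function of Theorem 4.5 in dimension $q$, with minimizer $v^*$. Define

$$f(\bar x+\delta v+v')=\delta^2f_0(v)+\tfrac12\|v'\|^2-c^Tv'\qquad(v\in\mathcal T,\ v'\in\mathcal T^\perp).$$

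At $x^*=\bar x+\delta v^*\in\operatorname{ri}F$ we have $-\nabla f(x^*)=c$. The normal cone is constant on $\operatorname{ri}F$. So, almost surely, $f$ is an analytic member of the class and $x^*$ is its minimizer on $\Omega$.

Each call to $f$ can be answered with one call to $f_0$. An estimate of $x^*$ gives an estimate of $v^*$ whose error is at most $1/\delta$ times as large. By Theorem 4.5 and Fubini's theorem, no method has an order greater than $\bar\rho$ on the whole class.

Finally, take $r=\lceil\log^2q\rceil$, which is admissible for large $q$. Then $\log(26qr^4)=\log q+O(\log\log q)$. The length $T$ is $\frac12q^2(1-O(1/\log q))$ for value methods and $q(1-O(1/\log q))$ for gradient methods. Substituting in $\log\bar\rho=T^{-1}\log(26qr^4)$ completes the proof. □

## 5. Conclusions

With exact values and a positive definite, locally Lipschitz Hessian at the solution, doubling the number of correct digits costs $(1+o(1))\,q^2/(2\log_2q)$ function values in the long run, in the worst case over the classes of Theorem 4.6. Here $q\to\infty$ is the number of variables or, on a polyhedron with strict complementarity, the dimension of the optimal face. This efficiency is reached by rebuilding a quadratic model after about $q/\log q$ gradient estimates, and a simple safeguard keeps the global convergence guarantee of [7]. Higher-degree models, longer memory, randomization and infeasible sampling cannot improve the leading term.

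The two bounds agree only as the dimension grows, so the exact optimal order in a given dimension $n\ge2$ is not determined here. The effect of noise, and of minimizers with a singular Hessian, also remains to be studied.
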